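\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sy}{\mathbb{S}^3}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\supp}{supp}
\newcommand{\claim}[1]{\par\smallskip\noindent\emph{Claim #1:}\ }
\newcommand{\claimproof}[1]{\par\noindent\emph{Proof of Claim #1:}\ }
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1.}\ }

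\title{Nonuniqueness for Smooth Nonlinear Elasticity Operators\\ in Three-Dimensional Tresca Contact with Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether quasistatic bilateral contact with Tresca friction and long memory remains well-posed when the elasticity operator is nonlinear. Godoy, Torres-Valdebenito and Vilches treat this model as a history-dependent sweeping process, with a nonlinear relaxation operator but a linear elasticity operator. We consider any homogeneous, smooth, uniformly convex stored energy with bounded Hessian, together with a quasilinear memory term, which may vanish. The body is smooth, three-dimensional and clamped outside the contact surface, and either the material is isotropic or the contact surface has a point of nonzero Gaussian curvature. We prove that solutions are unique for all body forces in $W^{1,1}(0,T;L^2)$ if and only if the elasticity operator is linear. For every nonlinear law, we construct on a short time interval a force under which one solution sticks and another one slips. The friction bound may be any positive constant.
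\end{abstract}

\section{Introduction}

Moreau's sweeping process \cite{Moreau} describes a point dragged by a moving set, and quasistatic friction is one of its standard applications. For a linearly elastic body in bilateral contact with Tresca friction, the evolution is determined by the loads and the initial state \cite{DL,MS}. The same is true for linear materials with long memory \cite{RSV,Sofonea}.

Godoy, Torres-Valdebenito and Vilches \cite{GTV} developed a fixed-point theory for history-dependent sweeping processes. In \cite[Theorem~7.1]{GTV}, they apply it to the Tresca problem with the constitutive law
\[
\sigma(t)=\A(\eps(u(t)))+\int_0^t\mathcal B(t-s,\eps(u(s)))\,ds .
\]
The relaxation operator $\mathcal B$ may be nonlinear. The elasticity operator $\A$ has to be linear, because the reduction to a sweeping process starts from a factorization $P^*P$ of the elastic term. This excludes quasilinear laws of Fung's type \cite{Fung}, where $\mathcal B(t,\cdot)=b(t)\A$ and the same nonlinearity enters both terms.

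One could expect this restriction to be technical. Nonlinear elasticity operators are allowed as soon as there is viscosity \cite{HS}. Without viscosity, rate-independent systems have unique solutions when the energy is uniformly convex and sufficiently smooth on the state space, for example of class $C^3$. This is due to Mielke and Theil \cite{MT}; see \cite{MR,Betz} for state-dependent and history-dependent dissipation, and \cite{RSS} for energies that are quadratic in the gradient. However, the functional $u\mapsto\int W(\eps(u))$ on $H^1$ does not inherit the smoothness of $W$, so these results do not decide the question. The closest examples of nonuniqueness that we know rely on a state-dependent constraint \cite{BKS} or on Coulomb friction \cite{Ballard,Hild}.

In this paper, we show that the restriction is necessary. Let $\A=DW$, where $W$ is smooth and uniformly convex with bounded Hessian, and let $\mathcal B(t,\cdot)=b(t)\A$ with $b$ Lipschitz. Consider a smooth three-dimensional body, clamped outside the contact surface, and a smooth friction bound that is at least a positive multiple of a power of $t$. Suppose that $W$ is isotropic or that the contact surface has a point of nonzero Gaussian curvature. If $\A$ is not linear, then on a short time interval some body force in the class of \cite{GTV} produces two solutions (Theorem~\ref{thm:main}). Thus uniqueness characterizes linearity (Corollary~\ref{cor:iff}). For instance, it fails for the real-analytic energy
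\[
W(E)=|E|^2+(\operatorname{tr}E)^2+c\sqrt{1+|E|^2},
\]
however small $c>0$ is. To the best of our knowledge, the result is new even without memory and with a constant friction bound. It also shows that the uniqueness criterion $\eps(\dot u)\in L^1(0,T;L^\infty)$ fails when $L^\infty$ is replaced by $L^q$ with $q<\infty$.

The mechanism is parametric amplification. In a nonlinear material, a body force can modulate the stiffness seen by the difference of two solutions. A suitable cycle multiplies this difference by a fixed factor. At scale $\ell$, the cycle costs only $O(\ell^{1/2})$ in the $L^2$ variation of the force, so infinitely many cycles have a finite total cost. The main difficulty is that the friction law has to hold at every point of the contact surface.

Several ideas come from other settings. The use of a force to sustain an unstable self-similar background follows Vishik \cite{Vishik} and Albritton, Bru\'e and Colombo \cite{ABC}. We pass from an integral inequality to a pointwise one by adding oscillations, in the spirit of Nash \cite{Nash}, with the scaling used by Kurzweil and Jarn\'ik \cite{KJ}. We also use the Stroh formalism \cite{Ting}, small inclusions \cite{AK}, and the relative energy method \cite{Dafermos}.

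Section~\ref{sec:prelim} recalls some facts from linear elasticity, and Section~\ref{sec:hyp} lists the hypotheses. In Section~\ref{sec:detect}, we show that every nonlinearity can be detected by tangential displacements of the boundary. In Section~\ref{sec:profile}, we use this to build a self-similar slip on a half-space. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:unique} gives the matching uniqueness results.

\section{Preliminaries}\label{sec:prelim}

We write $\Sy$ for the real symmetric $3\times3$ matrices, $E:F=\sum_{i,j}E_{ij}F_{ij}$, and $\eps(u)=\sym\nabla u$. The outer unit normal is $\nu$, and the subscripts $\nu$ and $\tau$ denote normal and tangential components. Convolution in time is $(b*f)(t)=\int_0^tb(t-s)f(s)\,ds$. Fix $0<m_0\le M_0$. An \emph{elasticity tensor} is a field $a(x)$ of symmetric operators on $\Sy$ with $m_0\le a(x)\le M_0$.

\subsection{Elliptic Tools}

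Let $G$ be $\R^3$, a half-space, or $\ell^{-1}\Omega$, where $\Omega$ is a bounded smooth domain and $0<\ell\le1$. Given an elasticity tensor $a$ and $F\in L^2(G;\Sy)$, the problem
\[
\dv(a\,\eps(v)+F)=0\ \text{ in }G,\qquad v=0\ \text{ on }\partial G,\qquad \nabla v\in L^2(G)
\]
has a unique solution, up to a constant if $G=\R^3$. Moreover,
\begin{equation}\label{eq:elliptic}
\|\nabla v\|_{H^j(G)}\le C\|F\|_{H^j(G)},\qquad j=0,1,2,\dots,
\end{equation}
where $C$ depends on $j$, $m_0$, $\|a\|_{C^j}$ and $\Omega$, but not on $\ell$. For $j=0$, this follows from Korn's inequality $\|\nabla v\|_{L^2}\le\sqrt2\|\eps(v)\|_{L^2}$. For $j\ge1$, one sums the interior and boundary estimates \cite[Chapter~4]{McLean} over balls of a fixed radius, using Poincar\'e's inequality on each ball. The embedding $H^2(G)\subset L^\infty(G)\cap W^{1,4}(G)$ is also uniform in $\ell$.

\subsection{Half-Space Tools}

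Given a unit vector $n$, let $\HH=\{y:y\cdot n>0\}$. We use orthonormal coordinates $y=(y',y_3)$ with $y_3=y\cdot n$, and identify $n^\perp$ with $\R^2$. Let $a$ be a smooth elasticity tensor on $\overline\HH$, equal to a constant $a_0$ outside a bounded set. For $z\in H^3(\R^2;\R^2)$, let $v=P_az$ be the solution of $\dv(a\,\eps(v))=0$ with $\nabla v\in L^2(\HH)$ and trace $(z,0)$. Let $\Lambda_az$ be the tangential part of the traction $-(a\,\eps(v))n$. The operator $\Lambda_a$ is symmetric, and
\[
\E_a(z):=\int_\HH a\,\eps(v):\eps(v)=\int_{\R^2}z\cdot\Lambda_az .
\]
By \eqref{eq:elliptic}, we have $\|\nabla P_az\|_{H^j}\le C\|z\|_{H^{j+1}}$ and $\|\Lambda_az\|_\infty\le C\|z\|_{H^3}$. These objects depend smoothly on parameters when $a$ and $z$ do.

For $a=a_0$, the Fourier transform in $y'$ writes $P_{a_0}z$ as a superposition of solutions $e^{i\xi\cdot y'}\phi(y_3)$ that decay exponentially in $|\xi|y_3$. Hence $\Lambda_{a_0}$ is a Fourier multiplier. Its symbol $\lambda(\xi)$ is positively homogeneous of degree one. For $\xi\ne0$, it is smooth, Hermitian and positive definite, and $\lambda(-\xi)=\overline{\lambda(\xi)}$. Away from the origin, the convolution kernel of $\Lambda_{a_0}$ is smooth and homogeneous of degree $-3$.

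If $a-a_0$ has compact support in the open half-space, the exponential decay and \eqref{eq:elliptic}, applied with $F=(a-a_0)\eps(P_{a_0}z)$, give
\begin{equation}\label{eq:smoothing}
\|(\Lambda_a-\Lambda_{a_0})z\|_{C^j}\le C_j\|z\|_{H^{-1}}\qquad\text{for every }j.
\end{equation}
In particular, $\Lambda_az$ is then smooth wherever $z$ is.

\section{Technical assumptions}\label{sec:hyp}

The following hypotheses are in force in the rest of the paper.
\begin{enumerate}
\item[$(\mathcal H^W)$] The function $W\in C^\infty(\Sy)$ satisfies $DW(0)=0$ and
\[
m_0|F|^2\le D^2W(E)[F,F]\le M_0|F|^2\quad\text{for all }E,F\in\Sy .
\]
The elasticity operator is $\A:=DW$.
\item[$(\mathcal H^b)$] The kernel $b\colon[0,1]\to\R$ is Lipschitz continuous.
\item[$(\mathcal H^\Omega)$] The set $\Omega\subset\R^3$ is a bounded domain with $C^\infty$ boundary $\Gamma$. The contact surface $\Gamma_C\subset\Gamma$ is nonempty and relatively open, and $\Gamma_D:=\Gamma\setminus\Gamma_C$ has positive area. Moreover, one of the following holds:
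\begin{enumerate}
\item[(i)] $W$ is isotropic, that is, $W(QEQ^{T})=W(E)$ for every rotation $Q$;
\item[(ii)] the Gaussian curvature is nonzero at some point of $\Gamma_C$.
\end{enumerate}
\item[$(\mathcal H^{f_3})$] The friction bound satisfies $f_3\in C^\infty([0,1]\times\Gamma)$ and $f_3(t,x)\ge c\,t^{k_0}$ for some $c>0$ and $k_0\ge0$.
\end{enumerate}
We set $V:=\{v\in H^1(\Omega;\R^3): v=0\text{ on }\Gamma_D,\ v_\nu=0\text{ on }\Gamma_C\}$ and
\[
\sigma(u):=\A(\eps(u))+b*\A(\eps(u)).
\]

\begin{problem}\label{prob}
Given $T\in\,]0,1]$ and $f_0\in W^{1,1}(0,T;L^2(\Omega;\R^3))$ with $f_0(0)=0$, find $u\in W^{1,1}(0,T;V)$ with $u(0)=0$ such that, for a.e.\ $t$ and all $v\in V$,
\[
\int_\Omega\sigma(u):\eps(v-\dot u)+\int_{\Gamma_C}f_3\,(|v_\tau|-|\dot u_\tau|)\ge\int_\Omega f_0\cdot(v-\dot u).
\]
\end{problem}

By Green's formula, if $\sigma(u)(t)\in H^1(\Omega)$, the inequality holds as soon as
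\begin{equation}\label{eq:classical}
-\dv\sigma(u)=f_0\ \text{ in }\Omega,\qquad |\sigma_\tau|\le f_3\ \text{ and }\ \sigma_\tau\cdot\dot u_\tau=-f_3|\dot u_\tau|\ \text{ on }\Gamma_C .
\end{equation}
This is the contact problem of \cite[Section~7]{GTV} with an empty traction boundary. For $b\ge0$, the operator $b(t)\A$ has the regularity and monotonicity required there of $\mathcal B$. Hypothesis $(\mathcal H^{f_3})$ includes positive constants. It also includes bounds such as $f_3=t$, which satisfy the condition $f_3(0,\cdot)=0$ of \cite{GTV}.

\section{Detecting the Nonlinearity from the Boundary}\label{sec:detect}

For $U\in C_c^\infty(\overline\HH;\R^3)$, let $a_U:=D^2W(\eps(U))$. We write $P_U$, $\Lambda_U$ and $\E_U$ for the objects associated with $a_U$. We call the direction $n$ \emph{blind} if
\[
\E_U(z)=\E_0(z)\quad\text{for all }U\in C_c^\infty(\HH;\R^3)\text{ and }z\in C_c^\infty(\R^2;\R^2).
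\]
In this section, we prove that a nonlinear material cannot have an open set of blind directions. We first examine the strains that tangential boundary data can produce. Consider the subspace
\[
\mathcal S_n:=\{\eps(P_0z)(y):z\in C_c^\infty(\R^2;\R^2)\}\subset\Sy .
\]
By translation and dilation, it does not depend on $y\in\HH$.

\begin{lemma}\label{lem:stroh}
Let $\mathcal N$ be a nonempty open subset of the unit sphere. A quadratic form on $\Sy$ that vanishes on $\mathcal S_n$ for every $n\in\mathcal N$ is zero.
\end{lemma}

\begin{proof}
We begin with a fact from the Stroh formalism. Fix an oriented plane $\Pi\subset\R^3$. Consider complex solutions of $\dv(a_0\eps(v))=0$ that are constant along $\Pi^\perp$. Their gradients lie in the space $\mathcal X$ of complex $3\times3$ matrices vanishing on $\Pi^\perp$. For a positive orthonormal basis $(m,n)$ of $\Pi$, let $\mathcal X_+$ be the set of values $\nabla v(0)$ of the solutions
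\begin{equation}\label{eq:wave}
v(y)=e^{im\cdot y}\phi(n\cdot y),\qquad \phi(+\infty)=0 .
\end{equation}
Then $\mathcal X=\mathcal X_+\oplus\overline{\mathcal X_+}$, and $\mathcal X_+$ does not depend on the basis.

Indeed, the equation determines $\partial_n^2v$ from $\partial_m\nabla v$, whose value at a point is arbitrary in $\mathcal X$. Thus $\partial_n\nabla v=N\partial_m\nabla v$ for a unique real operator $N$ on $\mathcal X$. By ellipticity, $N$ has no real eigenvalue. For $v=e^{im\cdot y}\phi(n\cdot y)$ we get $\partial_n\nabla v=iN\nabla v$, so $\mathcal X_+$ is the spectral subspace of $N$ for the upper half-plane. Rotating the basis by an angle $\theta$ replaces $N$ with $(N\cos\theta-\sin\theta)(\cos\theta+N\sin\theta)^{-1}$. This M\"obius map preserves both half-planes, which proves the fact.

For a real matrix $S$, let $[S]$ be the functional $F\mapsto S:F$ on $\mathcal X_+$. By the direct sum above, $[S]=0$ if and only if $S$ vanishes on $\Pi$. Suppose that $S\in\Sy$ is orthogonal to $\mathcal S_n$. Taking Fourier transforms, we find that $S:\nabla v=0$ for every solution \eqref{eq:wave} with $n\cdot\phi(0)=0$. Since $[n\otimes m](\nabla v(0))=i\,n\cdot\phi(0)$, it follows that
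\begin{equation}\label{eq:line}
[S]\in\C\,[n\otimes m]\qquad\text{for every plane $\Pi$ containing $n$.}
\end{equation}

Next, $\mathcal S_n$ has codimension at most one. Otherwise, take independent $S_1,S_2\in\Sy$ orthogonal to it. By \eqref{eq:line}, a nontrivial real combination $c_1S_1+c_2S_2+c_3\,n\otimes m$ vanishes on $\Pi$. The symmetry of $S_1$ and $S_2$ forces $c_3=0$. Hence their span contains $p\otimes p$, where $p$ is a unit normal to $\Pi$. As $p$ ranges over the unit vectors of $n^\perp$, these matrices span a space of dimension three, a contradiction.

Finally, suppose that a nonzero quadratic form vanishes on $\mathcal S_n$ for all $n\in\mathcal N$. Each of these spaces is then a hyperplane whose equation divides the form, so there are at most two of them. Choose a vector of $\mathcal N$ outside the kernels of their normal matrices, and a plane $\Pi$ containing it. There are three pairwise nonparallel vectors $n_j\in\mathcal N\cap\Pi$ with the same hyperplane $\mathcal S_{n_j}=S^\perp$, and $[S]\ne0$. By \eqref{eq:line}, the three functionals $[n_j\otimes m_j]$ lie in $\C[S]$, so they are dependent over $\R$. This is impossible, because the matrices $n_j\otimes m_j$ are linearly independent and vanish on $\Pi^\perp$.
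\end{proof}

\begin{proposition}\label{prop:visible}
If $\A$ is not linear, there is a point $x_*\in\Gamma_C$ whose inner normal is not blind.
\end{proposition}

\begin{proof}
Suppose that all inner normals of $\Gamma_C$ are blind. In case (i) of $(\mathcal H^\Omega)$, every direction is then blind. In case (ii), the Gauss map is a local diffeomorphism near some point. In both cases, there is a nonempty open set $\mathcal N$ of blind directions.

For $E\in\Sy$, let $Z(E)$ be the closure of the set of all strains $\eps(P_Uz)(y_0)$, where
\begin{equation}\label{eq:config}
n\in\mathcal N,\quad y_0\in\HH,\quad z\in C_c^\infty(\R^2;\R^2),\quad U\in C_c^\infty(\HH;\R^3),\quad \eps(U)=E\text{ near }y_0 .
\end{equation}

\claim{1} For every $E$, no nonzero quadratic form vanishes on $Z(E)$.
\claimproof{1} For $E=0$, this follows from Lemma~\ref{lem:stroh}. Fix $\psi\in C_c^\infty(\R^3)$ equal to one near the origin. Given $E,E'$, set $U_1(x):=\psi(x)(E'-E)x$ and $\tilde a:=D^2W(E+\eps(U_1))$. For $F\in\Sy$, let $w_F$ solve
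\[
\dv\big(\tilde a\,\eps(w_F)+(\tilde a-D^2W(E))F\big)=0\ \text{ in }\R^3,\qquad\nabla w_F\in L^2,
\]
and put $LF:=F+\eps(w_F)(0)$. By \eqref{eq:elliptic}, $\|L-I\|\le C_R|E'-E|$ whenever $|E|,|E'|\le R$.

Take data as in \eqref{eq:config}, and set $F:=\eps(P_Uz)(y_0)$ and $U^r:=U+rU_1((\cdot-y_0)/r)$. Then $\eps(U^r)=E'$ near $y_0$. By the energy estimate, the functions
\[
w^r(x):=r^{-1}(P_{U^r}z-P_Uz)(y_0+rx)
\]
have gradients bounded in $L^2$ as $r\to0$. On any fixed ball and for small $r$, they solve the equation of $w_F$ with $F$ replaced by $\eps(P_Uz)(y_0+rx)$. Interior estimates and the uniqueness of $\nabla w_F$ give $\nabla w^r\to\nabla w_F$ locally uniformly. Hence $\eps(P_{U^r}z)(y_0)\to LF$, and $LZ(E)\subset Z(E')$.

The operator $L$ is invertible when $|E'-E|<1/C_R$. The claim therefore propagates from $0$ to any $E$ in finitely many steps.\hfill$\square$

\smallskip
Let $B=\sym(c\otimes m)$, where $c,m\in\R^3$ and $|m|=1$. Define a positive definite matrix $K$ and a linear map $q\colon\Sy\to\R^3$ by
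\[
Kd:=\big(D^2W(E)\sym(d\otimes m)\big)m,\qquad q(F):=\big(D^3W(E)[B,F,\cdot]\big)m .
\]

\claim{2} For all $E,F\in\Sy$, one has $D^4W(E)[B,B,F,F]=2\,q(F)\cdot K^{-1}q(F)$.
\claimproof{2} Take data as in \eqref{eq:config}, and put $v:=P_Uz$. Let $\rho$ be a test function supported in a neighborhood of $y_0$ where $\eps(U)=E$, and set $\phi_k:=k^{-1}\rho\sin(k\,m\cdot y)\,c$. Since $n$ is blind, $\theta\mapsto\E_{U+\theta\phi_k}(z)$ is constant. Its second derivative at zero gives
\begin{equation}\label{eq:second}
\int_\HH D^4W(E)[\eps(\phi_k),\eps(\phi_k),\eps(v),\eps(v)]=2\int_\HH a_U\eps(v_k):\eps(v_k),
\end{equation}
where $v_k$ has zero trace and solves
\[
\dv\big(a_U\eps(v_k)+D^3W(E)[\eps(\phi_k),\eps(v),\cdot]\big)=0 .
\]
If we replace $v_k$ with $\tilde v_k:=-k^{-1}\rho\sin(k\,m\cdot y)K^{-1}q(\eps(v))$, the field under the divergence becomes $\cos(k\,m\cdot y)M(y)+O(1/k)$. It has a fixed compact support, and $M$ is smooth with $Mm=0$. Its divergence thus tends to zero in $H^{-1}$, so $\nabla(v_k-\tilde v_k)\to0$ in $L^2$. Passing to the limit in \eqref{eq:second}, we obtain
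\[
\int_\HH\rho^2\Big(D^4W(E)[B,B,\eps(v),\eps(v)]-2\,q(\eps(v))\cdot K^{-1}q(\eps(v))\Big)=0 .
\]
Since $\rho$ is arbitrary, the identity holds for $F\in Z(E)$. Both sides are quadratic in $F$, so Claim~1 extends it to $\Sy$.\hfill$\square$

\smallskip
By Claim~2, the function $\theta\mapsto D^2W(E+\theta B)[F,F]$ is convex on $\R$. It is bounded, hence constant. The matrices $B$ span $\Sy$, so $D^2W$ is constant and $\A$ is linear.
\end{proof}

\section{A Self-Similar Slip Profile}\label{sec:profile}

In this section, we build a growing slip whose velocity opposes the associated traction at every point where it is nonzero. We need to start from a displacement whose traction has no zeros on its support.

\begin{lemma}\label{lem:annulus}
There are an annulus $\OO=\{r_1<|y'|<r_2\}$, with $0<r_1<r_2<\infty$, and $z_*\in C_c^\infty(\OO;\R^2)$ such that $\Lambda_0z_*$ has no zeros in $\overline\OO$.
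\end{lemma}

\begin{proof}
For a unit vector $m\in\R^2$, let $R_m:=\operatorname{Re}\lambda(m)$. On functions of $r=m\cdot y'$, the operator $\Lambda_0$ acts as $L_m:=R_m|\partial_r|+(\operatorname{Im}\lambda(m))\partial_r$. The matrix $\operatorname{Im}\lambda(m)$ is antisymmetric. Identifying the target $\R^2$ with $\C$, we can therefore write
\[
R_m^{-1/2}L_mR_m^{-1/2}=M_\beta:=|\partial_r|+i\beta\partial_r,\qquad\beta=\beta(m)\in\R .
\]
Since $\lambda$ is positive definite, $|\beta|\le\beta_0<1$ for all $m$. Fix $\kappa>(1+\beta_0)/(1-\beta_0)$ and let
\[
\phi(r):=\frac1{r+i}-\frac1{r-i\kappa}.
\]
The first term has only positive frequencies and the second only negative ones. Hence
\[
M_\beta\phi=i\left(\frac{1-\beta}{(r+i)^2}+\frac{1+\beta}{(r-i\kappa)^2}\right).
\]
At a zero, the quotient $(r-i\kappa)/(r+i)$ would be purely imaginary, with squared modulus $(1+\beta)/(1-\beta)$. But it is purely imaginary only when $r^2=\kappa$, and its squared modulus is then $\kappa$. Thus there are no zeros. Since $r^2M_\beta\phi\to2i$ at infinity, we get $|M_\beta\phi|\ge c/(1+r^2)$, uniformly for $|\beta|\le\beta_0$.

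Let $\phi_\varrho:=\psi(\cdot/\varrho)\phi$, where $\psi\in C_c^\infty(]-1,1[)$ equals one near zero. From $\phi^{(j)}=O(|r|^{-2-j})$, we obtain
\[
\|M_\beta(\phi-\phi_\varrho)\|_\infty^2\le C\|(\phi-\phi_\varrho)'\|_{L^2}\|(\phi-\phi_\varrho)''\|_{L^2}\le C\varrho^{-6}.
\]
Fix $\varrho$ so large that $M_\beta\phi_\varrho$ has no zeros in $[-\varrho,\varrho]$ for $|\beta|\le\beta_0$. Set $\Psi(m,r):=R_m^{-1/2}\phi_\varrho(r)$ and, for small $h>0$,
\[
z_h(y'):=\Psi\Big(\frac{y'}{|y'|},\frac{|y'|-1}{h}\Big),\qquad\OO:=\{1-h\varrho<|y'|<1+h\varrho\}.
\]
As $h\to0$, the functions $x\mapsto z_h(m+hx)$ stay bounded and converge to $\Psi(m,m\cdot x)$ in $C^\infty_{\rm loc}$, uniformly in $m$. The kernel of $\Lambda_0$ is the sum of a compactly supported distribution and an integrable function. Consequently,
\[
h\,(\Lambda_0z_h)((1+hr)m)\longrightarrow R_m^{1/2}M_{\beta(m)}\phi_\varrho(r),
\]
uniformly for $|m|=1$ and $|r|\le\varrho$. It suffices to take $z_*:=z_h$ with $h$ small.
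\end{proof}

Given $\gamma,\delta>0$, we define $\LL:=\partial_s+\gamma-\delta\,y'\cdot\nabla_{y'}$, so that
\begin{equation}\label{eq:similarity}
\partial_s\big[e^{\gamma s}z(s,e^{-\delta s}y')\big]=e^{\gamma s}(\LL z)(s,e^{-\delta s}y').
\end{equation}
Below, \emph{periodic} means $2\pi$-periodic.

\begin{proposition}\label{prop:profile}
Assume that $n$ is not blind, and let $\OO$ be given by Lemma~\ref{lem:annulus}. There exist
\begin{itemize}
\item numbers $\gamma,\delta>0$ with $\gamma>(4k_0+5)\delta$,
\item smooth periodic maps $s\mapsto U_s\in C_c^\infty(\HH;\R^3)$ and $s\mapsto z(s)\in C^5(\R^2;\R^2)$, with supports in fixed compact subsets of $\HH$ and $\R^2$,
\item a smooth unit vector field $e(s,y')$, periodic in $s$ and defined near $\R\times\overline\OO$,
\end{itemize}
such that the following assertions hold:
\begin{enumerate}
\item[(a)] $\LL z$ is a positive multiple of $e$ on $\R\times\OO$ and vanishes elsewhere.
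\item[(b)] $e\cdot\Lambda_{U_s}z(s)<0$ on $\R\times\overline\OO$.
\end{enumerate}
\end{proposition}

\begin{proof}
We abbreviate $\Lambda^s:=\Lambda_{U_s}$.

\claim{1} There are $\gamma$, $\delta$ and $U_s$ as above, and a smooth periodic $z^0$ supported in a compact set $K_0\subset\OO$, such that $\Sigma^0:=\Lambda^sz^0$ has no zeros in $\R\times\overline\OO$ and
\[
\int_{\R^2}\LL z^0\cdot\Sigma^0\,dy'<0\quad\text{for all }s.
\]
\claimproof{1} After a translation and a dilation, we find $U\in C_c^\infty(\HH;\R^3)$ such that $\E_U$ and $\E_0$ do not coincide on $C_c^\infty(\OO;\R^2)$. Let $\theta_0$ be the infimum of those $\theta\in[0,1]$ for which $\theta U$ has this property. By continuity and polarization, $\Lambda_{\theta U}z_*=\Lambda_0z_*$ on $\overline\OO$ for $0\le\theta\le\theta_0$. We replace $U$ with $\theta_1U$, for a suitable $\theta_1$ slightly larger than $\theta_0$. The two forms are then still different, and $\Lambda_{\theta U}z_*$ has no zeros in $\overline\OO$ for any $\theta\in[0,1]$.

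By \eqref{eq:smoothing}, the ratio $\mathcal Q:=\E_U/\E_0$ tends to one along $\cos(ky_1)z_*$ as $k\to\infty$. Hence it is not constant on $C_c^\infty(\OO;\R^2)\setminus\{0\}$. It is rational along lines, so there is $z_{**}$, arbitrarily close to $z_*$ in $H^3$, with $\mathcal Q(z_{**})\ne\mathcal Q(z_*)$. Put $z_r:=z_*+r(z_{**}-z_*)$. We may assume that $\Lambda_{\theta U}z_r$ has no zeros in $\overline\OO$ for $(\theta,r)\in[0,1]^2$.

Let $(\theta(s),r(s))$ run once per period around the boundary of this square, smoothly, with stops at the corners. Set
\[
U_s:=\theta(s)U,\qquad\hat z(s):=z_{r(s)},\qquad q(s):=\frac{\int\partial_s\hat z\cdot\Lambda^s\hat z}{\E_{U_s}(\hat z)} .
\]
Then $q=\frac12r'(s)\,\partial_r\log\E_{\theta U}(z_r)$, and therefore
\[
\int_0^{2\pi}q\,ds=\pm\frac12\log\frac{\mathcal Q(z_{**})}{\mathcal Q(z_*)}\ne0 .
\]
Choose the orientation for which the mean of $q$ is negative, and call this mean $-2\gamma$. The function $z^0(s):=\exp\big(-\int_0^s(q+2\gamma)\big)\hat z(s)$ is periodic, and
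\[
\int(\partial_sz^0+\gamma z^0)\cdot\Lambda^sz^0=-\gamma\,\E_{U_s}(z^0)<0 .
\]
The claim follows for every sufficiently small $\delta>0$.\hfill$\square$

\smallskip
We next obtain the right sign near $\partial\OO$. Let $\chi\in C^\infty(\R^2)$ be positive on $\OO$ and zero elsewhere. For $\mu>0$, define
\[
z^1(s,y'):=z^0(s,y')-\mu\int_0^\infty e^{-\gamma r}(\chi\Sigma^0)(s-r,e^{\delta r}y')\,dr .
\]
Since $\gamma>5\delta$, this is a smooth periodic map into $C^5$, supported in a fixed disc. It is smooth for $y'\ne0$, and so is $\Sigma:=\Lambda^sz^1$. Applying $\LL$ to the integrand gives minus its derivative in $r$. Thus
\begin{equation}\label{eq:edge}
\LL z^1=\LL z^0-\mu\chi\Sigma^0 .
\end{equation}
Put $p:=\LL z^1\cdot\Sigma$. We fix $\mu$ so small that $\Sigma\cdot\Sigma^0>0$ on $\R\times\overline\OO$ and $\int p\,dy'<0$ for all $s$. By \eqref{eq:edge}, $p<0$ on $\R\times(\OO\setminus K_0)$.

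\claim{2} There is a smooth periodic field $F(s,y')$, supported in a fixed compact subset of $\OO$, with $p+\dv F<0$ on $\R\times\OO$.
\claimproof{2} Choose $\rho\in C_c^\infty(\OO;[0,1])$, equal to one on $K_0$, such that $c(s):=\int\rho p\big/\int\rho<0$ for all $s$. On a bounded connected Lipschitz domain, Bogovskii's operator is a linear right inverse of the divergence that maps test functions of mean zero to test fields \cite[Section~III.3]{Galdi}. We apply it on a slightly smaller annulus to solve $\dv F=\rho(c-p)$. Then $p+\dv F=(1-\rho)p+\rho c<0$.\hfill$\square$

\smallskip
We now produce the term $\dv F$ by oscillations. The brackets $\langle\cdot\rangle$ denote the mean in a new periodic variable $\vartheta$.

\claim{3} There are smooth fields $h_k(s,\vartheta,y')$, periodic in $s$ and $\vartheta$ and supported in a fixed compact subset of $\OO$, such that
\[
h_k\cdot\Sigma=0\qquad\text{and}\qquad\langle\partial_\vartheta h_k\cdot\Lambda^sh_k\rangle\to\dv F\ \text{ uniformly as }k\to\infty .
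\]
\claimproof{3} Let $\Sigma^\perp$ be the rotation of $\Sigma$ by a right angle. For a unit vector $m\in\R^2$, consider on $\R\times\overline\OO$ the real vector field
\[
\mathcal V_m:=\nabla_\xi\big(\Sigma^\perp\cdot\lambda(\xi)\Sigma^\perp\big)\big|_{\xi=m}.
\]
These fields are bounded, and $\mathcal V_{-m}=-\mathcal V_m$. By Euler's identity, $m\cdot\mathcal V_m$ has a positive lower bound. If $m$ runs through a sufficiently fine finite net of the circle, the vectors $\mathcal V_m$ therefore span $\R^2$ at every point. Hence $F=\sum_m\beta_m\mathcal V_m$, with smooth periodic coefficients supported in $\supp F$. If $\rho_1\in C_c^\infty(\OO)$ equals one on these supports, then $\beta_m=(\rho_1+\beta_m/4)^2-(\rho_1-\beta_m/4)^2$. Using both $m$ and $-m$, we obtain
\[
F=\sum_{j=1}^Jc_j^2\,\mathcal V_{m_j},
\]
with smooth periodic functions $c_j$ compactly supported in $\OO$.

Let $A$ be a real test field and $w:=Ae^{ik\,m\cdot y'}$. The bound
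\[
|\lambda(km+\xi)-k\lambda(m)-\xi\cdot\nabla\lambda(m)|\le C|\xi|^2/k
\]
and \eqref{eq:smoothing} give
\[
e^{-ik\,m\cdot y'}\Lambda^sw=k\lambda(m)A-i\sum_{l=1}^2\partial_{\xi_l}\lambda(m)\,\partial_lA+O(1/k),
\]
uniformly for $A$ in a bounded set of test fields. Since $\lambda$ is Hermitian, the field $h=\operatorname{Re}(we^{-ij\vartheta})$ satisfies
\[
\langle\partial_\vartheta h\cdot\Lambda^sh\rangle=-\frac j2\operatorname{Im}(\bar w\cdot\Lambda^sw)=\frac j4\sum_{l=1}^2\partial_l\big(A\cdot\partial_{\xi_l}\lambda(m)A\big)+O(1/k).
\]
Products of different harmonics in $\vartheta$ have mean zero. The claim thus holds with
\[
h_k:=\sum_{j=1}^J\frac{2c_j}{\sqrt j}\,\Sigma^\perp\cos(k\,m_j\cdot y'-j\vartheta).\tag*{$\square$}
\]

Let $K\subset\OO$ be a compact set whose interior contains $K_0$ and the supports in Claims~2 and~3. Fix $h:=h_k$, with $k$ so large that $p+\langle\partial_\vartheta h\cdot\Lambda^sh\rangle<0$ on $\R\times K$. Define the periodic corrector
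\[
\tilde h:=-\frac{\Sigma}{|\Sigma|^2}\int_0^\vartheta\big(\partial_\vartheta h\cdot\Lambda^sh-\langle\partial_\vartheta h\cdot\Lambda^sh\rangle\big)\,d\vartheta',
\]
which is also supported in $K$. For a large integer $N$, set
\[
z(s,y'):=z^1(s,y')+N^{-1/2}h(s,Ns,y')+N^{-1}\tilde h(s,Ns,y').
\]
With $\vartheta=Ns$, we have, uniformly in $(s,y')$,
\begin{align*}
\LL z&=N^{1/2}\partial_\vartheta h+\LL z^1+\partial_\vartheta\tilde h+O(N^{-1/2}),\\
\Lambda^sz&=\Sigma+N^{-1/2}\Lambda^sh+O(N^{-1}).
\end{align*}
Since $\partial_\vartheta h\cdot\Sigma=0$, the product is
\[
\LL z\cdot\Lambda^sz=p+\langle\partial_\vartheta h\cdot\Lambda^sh\rangle+O(N^{-1/2}).
\]
For large $N$, this is negative on $\R\times K$. Outside $K$, we have $\LL z=-\mu\chi\Sigma^0$. Moreover, $\Sigma^0\cdot\Lambda^sz>0$ on $\R\times\overline\OO$ for large $N$. Hence $e:=\LL z/|\LL z|$ is well defined on $\R\times\OO$ and extends smoothly across $\partial\OO$ as $-\Sigma^0/|\Sigma^0|$. Assertions (a) and (b) follow.
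\end{proof}

\section{Nonuniqueness for Viscoelastic Models with Long Memory}\label{sec:main}

We now transfer the profile to the body $\Omega$ and to the nonlinear equation. This gives our main result.

\begin{theorem}\label{thm:main}
Assume that $(\mathcal H^W)$, $(\mathcal H^b)$, $(\mathcal H^\Omega)$ and $(\mathcal H^{f_3})$ hold and that $\A$ is not linear. For every sufficiently small $T>0$, there is a force $f_0$ with $f_0(0)=0$ and
\[
f_0\in W^{1,1}(0,T;L^p(\Omega;\R^3))\quad\text{for all }1\le p<3,
\]
for which Problem~\ref{prob} has two solutions $u^-$ and $u^+$ with the following properties.
\begin{enumerate}
\item[(a)] The solution $u^-$ sticks: for every $t\in\,]0,T]$, one has $u^-=0$ and $|\sigma_\tau(u^-)|<f_3$ on $\Gamma_C$.
\item[(b)] The solution $u^+$ slips: for every $t\in\,]0,T]$, one has $\dot u^+_\tau\ne0$ on a nonempty open subset of $\Gamma_C$.
\item[(c)] One has $\|\eps(\dot u^+(t))\|_{L^\infty}\le C/t$, and $\eps(\dot u^+)\in L^1(0,T;L^q(\Omega))$ for all $q<\infty$.
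\end{enumerate}
\end{theorem}

\begin{proof}
Let $x_*$ be given by Proposition~\ref{prop:visible}. We take it as the origin, let $n$ be its inner normal, and use the objects of Proposition~\ref{prop:profile}. Choose $c_0>0$ and $\varphi\in C_c^\infty(\R^2;[0,1])$, equal to one on $\overline\OO$, such that $e$ is defined near $\R\times\supp\varphi$ and
\[
e\cdot\Lambda_{U_s}z(s)\le-3c_0\quad\text{on }\R\times\supp\varphi .
\]
Fix $\psi\in C_c^\infty(\R)$ equal to one near zero.

For a unit vector $\nu$, a matrix $G$ and $g\in\R^3$, let $\zeta=\mathcal Z(\nu,G,g)$ be the solution of
\[
\A\big(\sym(G-\zeta\otimes\nu)\big)\nu=g .
\]
It is the unique minimizer of the uniformly convex function $\zeta\mapsto W(\sym(G-\zeta\otimes\nu))+g\cdot\zeta$. By the implicit function theorem, $\mathcal Z$ is smooth. Also, $\mathcal Z(\nu,0,0)=0$.

We will bring the traction to the friction threshold by means of the boundary layer
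\[
Y_s(y):=y_3\,\psi(y_3/\eta)\,\mathcal Z\big(-n,\,0,\,-f_3(0,x_*)\varphi(y')e(s,y')\big).
\]

\claim{1} For small $\eta>0$, one has $e\cdot\Lambda_{U_s+Y_s}z(s)\le-2c_0$ on $\R\times\supp\varphi$.
\claimproof{1} Let $a:=a_{U_s}$, $\tilde a:=a_{U_s+Y_s}$, $v:=P_az(s)$ and $\tilde v:=P_{\tilde a}z(s)$. All derivatives of $\tilde a$ in $y'$ are bounded uniformly in $\eta$ and $s$. The difference $\tilde a-a$ is supported in a set of measure $O(\eta)$. Moreover, $\nabla v$ is bounded in $H^4$, hence in $C^2$. Thus $(\tilde a-a)\eps(v)$ and its tangential derivatives up to order two are $O(\eta^{1/2})$ in $L^2$.

We differentiate the equation
\[
\dv\big(\tilde a\,\eps(\tilde v-v)+(\tilde a-a)\eps(v)\big)=0
\]
tangentially and apply the energy estimate. This gives the same bounds for $\nabla(\tilde v-v)$, and then for the divergence-free field $\tilde a\,\eps(\tilde v)-a\,\eps(v)$. The normal trace of a divergence-free $L^2$ field is controlled in $H^{-1/2}$. Hence the difference of the tractions is $O(\eta^{1/2})$ in $H^{3/2}(\R^2)\subset L^\infty(\R^2)$.\hfill$\square$

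\step{The slipping solution} We fix such an $\eta$. Let $\Phi_0(y')$ parametrize $\Gamma$ near the origin as a graph over $n^\perp$. Put $\Phi(y):=\Phi_0(y')-y_3\nu(\Phi_0(y'))$, so that $D\Phi(0)=I$. For $0<t\le T$, we write
\[
s:=\frac{\log t}{4\delta},\qquad\ell:=e^{\delta s}=t^{1/4},\qquad\alpha:=e^{(\gamma-\delta)s}\le t^{k_0+1}.
\]
Both $\ell$ and $\alpha$ increase with $t$, and $\alpha/f_3\to0$ uniformly as $t\to0$. At the point $\Phi_0(y')$, define the tangential fields
\[
w:=\alpha\ell\,D\Phi_0(y')\,z(s,y'/\ell),\qquad
\tilde e:=\frac{D\Phi_0(y')\,e(s,y'/\ell)}{|D\Phi_0(y')\,e(s,y'/\ell)|},\qquad
g:=-f_3\,\varphi(y'/\ell)\,\tilde e .
\]
For small $T$, the fields $w$ and $g$ are supported in $\Gamma_C$, and we extend them by zero. By \eqref{eq:similarity} and Proposition~\ref{prop:profile}(a), $\dot w$ is a positive multiple of $\tilde e$ on $\Phi_0(\ell\OO)$ and vanishes elsewhere. Therefore,
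\begin{equation}\label{eq:friction}
|g|\le f_3\qquad\text{and}\qquad g\cdot\dot w=-f_3|\dot w|\quad\text{on }\Gamma .
\end{equation}

Let $\hat g$ solve $\hat g+b*\hat g=g$. Then $\hat g=g+\tilde b*g$, where the resolvent kernel $\tilde b$ is Lipschitz. We define
\[
u^+(t,\Phi(y)):=\ell\,U_s(y/\ell)+\psi(y_3/\ell)\,w+y_3\,\psi\Big(\frac{y_3}{\eta\ell}\Big)\mathcal Z(\nu,\nabla_\Gamma w,\hat g).
\]
Here $w$, its tangential gradient $\nabla_\Gamma w$, $\nu$ and $\hat g$ are evaluated at $\Phi_0(y')$. This function is supported in $\{|x|\le C\ell\}$, and we extend it by zero. On $\Gamma$, we have $u^+=w$ and $\nabla u^+=\nabla_\Gamma w-\mathcal Z\otimes\nu$. Hence $\A(\eps(u^+))\nu=\hat g$, that is,
\begin{equation}\label{eq:traction}
\sigma(u^+)\nu=g\quad\text{on }\Gamma .
\end{equation}

For $j\le3$, we have $|\nabla_\Gamma^jg|+t|\nabla_\Gamma^j\dot g|\le C\ell^{-j}$ and $\int_0^t\ell(t')^{-j}dt'\le4t\ell(t)^{-j}$. Thus $\tilde b*g$ satisfies the same bounds as $g$, with an additional factor $t$. It follows that
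\begin{equation}\label{eq:bounds}
|\nabla^ju^+|+t\,|\nabla^j\dot u^+|\le C\ell^{1-j}\qquad(0\le j\le3)
\end{equation}
and
\begin{equation}\label{eq:blowup}
\ell^{-1}u^+(t,\Phi(\ell\,\cdot))-(U_s+Y_s)\to0\quad\text{in }C^1_{\rm loc}(\overline\HH)\text{ as }t\to0 .
\end{equation}
In view of the size of the support, \eqref{eq:bounds} gives $u^+\in W^{1,1}(0,T;V)$, $u^+(0)=0$, and assertion (c).

We choose the force
\[
\hat f:=-\dv\A(\eps(u^+)),\qquad f_0:=\hat f+b*\hat f .
\]
Again by \eqref{eq:bounds},
\begin{equation}\label{eq:force}
\|\hat f(t)\|_{L^p}+t\,\|\partial_t\hat f(t)\|_{L^p}\le C\ell^{3/p-1}=C\,t^{(3-p)/(4p)} .
\end{equation}
For $p<3$, both $\hat f$ and $f_0$ thus belong to $W^{1,1}(0,T;L^p)$ and vanish at $t=0$. By \eqref{eq:friction} and \eqref{eq:traction}, $u^+$ satisfies \eqref{eq:classical}. Hence it solves Problem~\ref{prob}, and (b) holds.

\step{The sticking solution} Let $u^-(t)\in H_0^1(\Omega;\R^3)$ be the unique solution of the strongly monotone problem
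\[
-\dv\A(\eps(u^-(t)))=\hat f(t).
\]
It is a Lipschitz function of $\hat f(t)\in L^2$. Thus $u^-\in W^{1,1}(0,T;V)$, $u^-(0)=0$ and $-\dv\sigma(u^-)=f_0$. It remains to show that its traction stays below the threshold.

\claim{2} For small $t$, one has $u^-(t)\in H^3(\Omega)$. The field $\hat d:=\big(\A(\eps(u^+))-\A(\eps(u^-))\big)\nu$ satisfies $|\hat d|\le C\alpha$ on $\Gamma$, and
\[
\alpha^{-1}\hat d_\tau(t,\Phi_0(\ell\,\cdot))-\Lambda_{U_s+Y_s}z(s)\to0\quad\text{locally uniformly as }t\to0 .
\]
\claimproof{2} On $G:=\ell^{-1}\Omega$, the field $E(x):=\eps(u^+)(t,\ell x)$ is bounded in $C^2$, by \eqref{eq:bounds}. We look for $u^-$ in the form $u^+-\alpha\ell\,\omega(\cdot/\ell)$. By Taylor's formula, the equation becomes
\[
\dv\big(D^2W(E)\eps(\omega)+\mathcal R(\eps(\omega))\big)=0\ \text{ in }G,\qquad
\omega=(\alpha\ell)^{-1}w(t,\ell\,\cdot)\ \text{ on }\partial G,
\]
where
\[
\mathcal R(F):=-\alpha\int_0^1(1-\theta)\,D^3W(E-\theta\alpha F)[F,F,\cdot]\,d\theta .
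\]
The boundary datum has an extension that is bounded in $H^3(G)$, uniformly in $t$. We have $\mathcal R(0)=0$. By the uniform embedding $H^2\subset L^\infty\cap W^{1,4}$, the map $\mathcal R$ has Lipschitz constant $O(\alpha)$ on every fixed ball of $H^2(G)$. For small $t$, estimate \eqref{eq:elliptic} and the contraction principle give a solution with
\begin{equation}\label{eq:omega}
\|\nabla\omega\|_{H^2(G)}\le C .
\end{equation}
By uniqueness for the monotone problem, this solution does represent $u^-$. The first two assertions follow.

Take any sequence $t\to0$ along which $s\to s_\infty$ modulo $2\pi$. By \eqref{eq:omega} and the boundary condition, the functions $\omega(\ell^{-1}\Phi(\ell y))$ are bounded in $H^3$ on bounded subsets of $\HH$. A subsequence converges in $C^1_{\rm loc}(\overline\HH)$. The limit has gradient in $L^2(\HH)$ and trace $(z(s_\infty),0)$. By \eqref{eq:blowup}, it solves the linear system with tensor $a_{U_{s_\infty}+Y_{s_\infty}}$. Hence it equals $P_{U_{s_\infty}+Y_{s_\infty}}z(s_\infty)$. Convergence in $C^1$ gives the convergence of the tractions, which proves the last assertion.\hfill$\square$

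\smallskip
By \eqref{eq:bounds} and \eqref{eq:omega}, $\A(\eps(u^-(t)))$ is bounded in $H^1(\Omega)$, so the trace commutes with the convolution in time. From \eqref{eq:traction}, we get
\[
\sigma_\tau(u^-)=g-d,\qquad\text{where }d:=(\hat d+b*\hat d)_\tau .
\]
Since $\alpha$ is increasing, $|b*\hat d|\le Ct\alpha$. For small $T$, Claims~1 and~2 give $|d|\le C\alpha$ on $\Gamma$, and $\tilde e\cdot d\le-c_0\alpha$ wherever $\varphi=\varphi(y'/\ell)$ is nonzero. Consequently,
\[
|\sigma_\tau(u^-)|^2\le f_3^2\varphi^2-2c_0\,\alpha f_3\,\varphi+C^2\alpha^2 .
\]
The right-hand side is convex in $\varphi\in[0,1]$. Its values at the endpoints are $C^2\alpha^2$ and $f_3^2-2c_0\alpha f_3+C^2\alpha^2$. Since $\alpha/f_3\to0$, both are smaller than $f_3^2$ when $T$ is small. Thus (a) holds and $u^-$ satisfies \eqref{eq:classical}, so it is a second solution.
\end{proof}

\section{Uniqueness Criteria and Their Sharpness}\label{sec:unique}

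We complement Theorem~\ref{thm:main} with the relative energy argument. Its linear case is the uniqueness assertion of \cite[Theorem~7.1]{GTV} in the present setting.

\begin{proposition}\label{prop:unique}
Assume that the hypotheses of Section~\ref{sec:hyp} hold, and let $u_1,u_2$ solve Problem~\ref{prob} with the same force. If $\A$ is linear, or if $\int_0^T\|\eps(\dot u_2)\|_{L^\infty}dt<\infty$, then $u_1=u_2$.
\end{proposition}

\begin{proof}
Set $E_i:=\eps(u_i)$, $F:=E_1-E_2$ and $S:=\A(E_1)-\A(E_2)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$. Testing each inequality with the other velocity gives $(S+b*S,\dot F)\le0$. The function
\[
\Theta:=\int_\Omega\big(W(E_1)-W(E_2)-\A(E_2):F\big)\ge\frac{m_0}2\|F\|^2
\]
is absolutely continuous, and
\[
\dot\Theta=(S,\dot F)+\big(S-D^2W(E_2)F,\dot E_2\big)\le-(b*S,\dot F)+\beta(t)\|F\|^2 .
\]
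Here $\beta=0$ if $\A$ is linear. In the other case, $E_2$ is bounded, so $|S-D^2W(E_2)F|\le C|F|^2$, and we take $\beta=C\|\dot E_2\|_{L^\infty}$. Since $b$ is Lipschitz and $\|S\|\le M_0\|F\|$, an integration by parts gives
\[
-\int_0^t(b*S,\dot F)\le\frac{m_0}4\|F(t)\|^2+C\int_0^t\|F\|^2 .
\]
Gronwall's inequality yields $F=0$, and Korn's inequality yields $u_1=u_2$.
\end{proof}

Together with Theorem~\ref{thm:main}, this gives the announced characterization.

\begin{corollary}\label{cor:iff}
Under the hypotheses of Section~\ref{sec:hyp}, the following assertions are equivalent:
\begin{enumerate}
\item[(i)] Problem~\ref{prob} has at most one solution for every $T$ and every $f_0$.
\item[(ii)] The elasticity operator $\A$ is linear.
\end{enumerate}
If $\A$ is not linear, the condition on $u_2$ in Proposition~\ref{prop:unique} cannot be replaced by the two requirements that $\eps(\dot u_2)\in L^1(0,T;L^q)$ for all $q<\infty$ and that $\|\eps(\dot u_2(t))\|_{L^\infty}=O(1/t)$.
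\end{corollary}

\begin{remark}
Let $b=0$ and let $f_3$ be a positive constant. Problem~\ref{prob} is then a rate-independent system with a uniformly convex energy and a fixed, continuous dissipation potential. Given $T_1>0$, we may compose the force and both solutions with the change of time $t\mapsto T\exp(1-T_1/t)$. By \eqref{eq:force}, the new force is Lipschitz from $[0,T_1]$ into $L^p$ for every $p<3$. Thus, in the uniqueness theory of \cite{MT}, smoothness of the energy as a functional cannot be replaced by smoothness of its density.
\end{remark}

\begin{remark}
The force in Theorem~\ref{thm:main} concentrates at $x_*$ as $t\to0$, and the oscillations in Proposition~\ref{prop:profile} need two tangential directions. Our argument therefore does not decide uniqueness for forces that are smooth up to $t=0$, nor for two-dimensional bodies.
\end{remark}

\end{document}
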